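\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\diam}{\mathrm{diam}}

\title{Optimal Auctions with Convex Allocation Sets:\\ A Short Proof of Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the strong duality theorem of Kash and Frongillo for a seller who faces one buyer and must choose allocations from a compact set $S$. For convex $S$ and any compact convex type space in $\R^n$, we give a short, self-contained proof that there is no duality gap and that the dual optimum is attained. The proof prices a finite menu and applies an elementary minimax lemma once. The theorem was originally stated without convexity of $S$. We show that in that generality it is false, already for the deterministic sale of four items, and we identify the value of the dual for arbitrary compact $S$.
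\end{abstract}

\section{Introduction}

A posted price is the best way to sell one item to one buyer~\cite{Mye}. With several items no such description is available, and a proposed mechanism is usually shown to be optimal by exhibiting a dual certificate. Daskalakis, Deckelbaum and Tzamos~\cite{DDT} proved that, for an additive buyer, a certificate exists in the form of a matching between types. Kash and Frongillo~\cite{KF} stated the corresponding theorem for a seller confined to a compact set $S$ of allocations.

Both papers argue by Fenchel--Rockafellar duality, and other routes have been found since. The simplest one we know is the linear programming proof of Kleiner and Manelli~\cite{KM}. There the matching is the multiplier of the constraints that bound differences in surplus, and its existence comes from subdifferentiability of the value of a perturbed program (see~\cite{GOZ}). Backhoff-Veraguas and Pammer~\cite{BP} instead start from duality for weak optimal transport~\cite{GRST}, which also covers costs given by support functions~\cite{BPRS}. Related duals in terms of flows appear in~\cite{KSTZ,Zho}. The proofs of the matching duality have two main stages:
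\begin{enumerate}
\item a duality theorem for spaces of functions and measures is applied to a relaxed or perturbed problem, and
\item the functions feasible for that problem, which need not be mechanisms, are regularized, and the result is shown to be convex with permissible slopes.
\end{enumerate}
We replace the first stage by a minimax lemma whose proof takes one paragraph, and we set it up so that the second stage reduces to writing down a finite price list.

\subsection{Duality from Finite Menus}

Our main contribution is a new proof of Theorem~\ref{thm:main}. It gives the whole conclusion of~\cite{KF}, both equality and dual attainment, for every compact convex $S$. The statement for convex $S$ is not new. The proof rests on three choices.
\begin{itemize}
\item We look for a \emph{map} from types to types instead of a measure on pairs of types. Maps form a bounded, closed, convex subset of a Hilbert space, so dual attainment needs no constraint qualification or perturbation estimate. That an optimal certificate can be given by a map is known from weak transport~\cite{GJ,BP}, where the map is obtained by averaging a coupling. Here it is the unknown from the start.
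\item The cost of matching two types is a maximum over allocations. We hand this choice of allocation to the maximizing player, and we let that player use only finitely many allocations at a time.
\item To answer that player, we price the chosen allocations by the conjugate formula familiar from the taxation principle~\cite{Roc}. A finite menu is automatically a feasible mechanism, so there is no convexity or slope condition to verify.
\end{itemize}
Beyond basic measure theory, we use only separation in $\R^k$ and the standard facts about the weak topology of a Hilbert space recalled in Section~\ref{sec:hilbert}.

\subsection{Non-convex Allocation Sets}

The theorem in~\cite{KF} does not assume that $S$ is convex. No proof can reach that statement, because it is false.
\begin{itemize}
\item For $S=\{0,1\}^4$ we give an objective with four atoms whose primal value is $2$, while every dual solution costs at least $3$ (Section~\ref{sec:four}).
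\item Whenever lotteries strictly increase the value for an additive buyer with bounded types, some non-convex $S$ has a duality gap for the same objective (Section~\ref{sec:small}).
\item For arbitrary compact $S$, the infimum of the dual equals the value of an explicit relaxation of the seller's problem (Proposition~\ref{prop:general}).
\end{itemize}
Weak duality holds for every $S$, so the method of certifying a given mechanism by a given matching is unaffected.

\section{Preliminaries}

We keep the notation of~\cite{KF}. The buyer's type lies in a nonempty compact convex set $X\subset\R^n$; the case considered there is $X=[0,M]^n$. The permissible allocations form a nonempty compact set $S\subset\R^n$, and type $x$ values allocation $s$ at $s\cdot x$. We say explicitly when $S$ is assumed convex.

\subsection{Convex Representation}

A truthful mechanism is described by the buyer's surplus. Let $U(X,S)$ be the set of functions $u:X\to\R$ with a subgradient in $S$ at every point: for each $x$ there is $s\in S$ with $u(y)\ge u(x)+s\cdot(y-x)$ for all $y\in X$. Since $S$ is compact, these are the finite functions of the form $\sup_{s\in S}(s\cdot x-p_s)$. In particular, $U(X,S)$ contains the surplus $\max_{i\le k}(s_i\cdot x-p_i)$ of every \emph{finite menu} of allocations $s_i\in S$ at prices $p_i\in\R$. Every $u\in U(X,S)$ is convex and satisfies
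\begin{equation}\label{eq:lip}
u(x)-u(y)\le \ell_S(x,y):=\max_{s\in S}\,s\cdot(x-y)\qquad(x,y\in X),
\end{equation}
so it is also continuous.

\subsection{Objective Function}

For a sufficiently regular prior, integration by parts turns revenue maximization into the problem
\[
V(S):=\sup_{u\in U(X,S)}\int_X u\,d\mu ,
\]
where $\mu$ is a finite signed Borel measure with $\mu(X)=0$~\cite{DDT}. As in the theorem of~\cite{KF}, we allow any such $\mu$, and we write $\mu=\mu_+-\mu_-$ for its Jordan decomposition. The value $V(S)$ is finite, because constants integrate to zero and \eqref{eq:lip} bounds the oscillation of $u$.

\subsection{Stochastic Orders}

Write $\nu\succeq_{X,S}\mu$ if $\int u\,d\nu\ge\int u\,d\mu$ for all $u\in U(X,S)$. A \emph{matching} is a finite nonnegative Borel (hence Radon) measure $\gamma$ on $X\times X$, with marginals $\gamma_1$ and $\gamma_2$. It is \emph{feasible} if $\gamma_1-\gamma_2\succeq_{X,S}\mu$, and its \emph{cost} is $\int\ell_S\,d\gamma$.

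\subsection{Maps Between Types}\label{sec:hilbert}

A bounded, closed, convex subset of a Hilbert space is weakly compact, and a norm-continuous convex function on it is weakly lower semicontinuous~\cite[Chapter~3]{Bre}. Let $\mathcal T$ be the set of Borel maps $T:X\to X$, identified when they agree $\mu_+$-almost everywhere. Because $X$ is bounded, closed and convex, so is $\mathcal T$ as a subset of $L^2(\mu_+;\R^n)$. We give $\mathcal T$ the weak topology, in which it is compact.

\section{Strong Duality}

\begin{theorem}\label{thm:main}
Let $X,S\subset\R^n$ be nonempty, compact and convex, and let $\mu$ be a finite signed Borel measure on $X$ with $\mu(X)=0$. Then
\begin{equation}\label{eq:main}
\sup_{u\in U(X,S)}\int_X u\,d\mu
=\min_{\substack{\gamma\ge0\\ \gamma_1-\gamma_2\succeq_{X,S}\mu}}\int_{X\times X}\ell_S(x,y)\,d\gamma(x,y).
\end{equation}
The minimum is attained by the image of $\mu_+$ under $x\mapsto(x,T(x))$ for some $T\in\mathcal T$.
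\end{theorem}

The proof has three short steps. The first is the usual weak duality inequality~\cite{DDT,KF}, which does not need $S$ to be convex.

\begin{lemma}\label{lem:weak}
Every feasible matching costs at least $V(S)$.
\end{lemma}

\begin{proof}
For $u\in U(X,S)$, feasibility and \eqref{eq:lip} give
\[
\int u\,d\mu\le\int u\,d(\gamma_1-\gamma_2)=\int\big(u(x)-u(y)\big)\,d\gamma\le\int\ell_S\,d\gamma.\qedhere
\]
\end{proof}

For the second step, call $(s,v)$ a \emph{test} if $s:X\to S$ is a Borel map with finitely many values and $v:X\to\R$ is continuous and convex. No relation between $s$ and $v$ is required. For $T\in\mathcal T$, put
\[
F_{s,v}(T)=\int_X\Big[s(x)\cdot\big(x-T(x)\big)+v\big(T(x)\big)\Big]\,d\mu_+(x)-\int_X v\,d\mu_- .
\]
The term in $s$ will control the cost of matching $x$ with $T(x)$, and the terms in $v$ will enforce feasibility. Any single test is easy to pass.

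\begin{lemma}\label{lem:menu}
For every test $(s,v)$ there is $T\in\mathcal T$ with $F_{s,v}(T)\le V(S)$.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_k$ be the distinct values of $s$. Offer $s_i$ at the price
\[
p_i=\max_{y\in X}\big(s_i\cdot y-v(y)\big),
\]
and let $y_i$ attain this maximum. The surplus $u(x)=\max_i(s_i\cdot x-p_i)$ of this menu lies in $U(X,S)$, and $u\le v$ by the choice of prices. Set $T(x)=y_i$ wherever $s(x)=s_i$. At such a point the bracket in $F_{s,v}(T)$ equals $s_i\cdot x-p_i$, which is at most $u(x)$. Hence
\[
F_{s,v}(T)\le\int u\,d\mu_+-\int u\,d\mu_-\le V(S).\qedhere
\]
\end{proof}

The third step lets one map pass all tests at once. It is a form of Fan's minimax theorem~\cite{Fan}, and we include the standard proof.

\begin{lemma}\label{lem:minimax}
Let $B$ be a nonempty compact convex subset of a topological vector space, let $\mathcal F$ be a convex set of lower semicontinuous convex functions $B\to\R$, and let $r\in\R$. If each $F\in\mathcal F$ is at most $r$ somewhere on $B$, then some $b\in B$ has $F(b)\le r$ for all $F\in\mathcal F$.
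\end{lemma}

\begin{proof}
Otherwise the open sets $\{F>r+\epsilon\}$, for $F\in\mathcal F$ and $\epsilon>0$, cover $B$. By compactness, there are $F_1,\dots,F_k\in\mathcal F$ and $\epsilon>0$ with $\max_iF_i>r+\epsilon$ on $B$. The convex sets
\[
\{(F_1(b),\dots,F_k(b)):b\in B\}+[0,\infty)^k
\qquad\text{and}\qquad(-\infty,r+\epsilon]^k
\]
are then disjoint. So some $\lambda\ne0$ has $\lambda\cdot z\ge\lambda\cdot z'$ for all $z$ in the first and $z'$ in the second. This forces $\lambda\ge0$, and we scale so that $\sum_i\lambda_i=1$. Then $\sum_i\lambda_iF_i\in\mathcal F$ is at least $r+\epsilon$ everywhere on $B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $F_{s,v}$ is convex on $\mathcal T$, and it is norm-continuous by bounded convergence in measure. It is therefore weakly lower semicontinuous. Since $S$ is convex, a convex combination of tests is a test. As $F_{s,v}$ is linear in $(s,v)$, these functions form a convex set. Lemmas~\ref{lem:menu} and~\ref{lem:minimax} now give one $T\in\mathcal T$ with
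\begin{equation}\label{eq:all}
F_{s,v}(T)\le V(S)\qquad\text{for every test }(s,v).
\end{equation}
Let $\gamma$ be the image of $\mu_+$ under $x\mapsto(x,T(x))$, so that $\gamma_1=\mu_+$.

\emph{Feasibility.} Apply \eqref{eq:all} to $(s,tv)$, divide by $t$, and let $t\to\infty$. This gives $\int v\,d\gamma_2\le\int v\,d\mu_-$ for every continuous convex $v$, and in particular for every $v\in U(X,S)$. Thus $\gamma_1-\gamma_2\succeq_{X,S}\mu$.

\emph{Cost.} Let $s_1,\dots,s_k\in S$ be an $\epsilon$-net of $S$, and let $s(x)$ be the first $s_i$ that maximizes $s_i\cdot(x-T(x))$. Then $\ell_S(x,T(x))\le s(x)\cdot(x-T(x))+\epsilon\,\diam(X)$. Applying \eqref{eq:all} to $(s,0)$ gives
\[
\int\ell_S\,d\gamma\le V(S)+\epsilon\,\diam(X)\,\mu_+(X).
\]
Since $\epsilon>0$ is arbitrary, $\gamma$ costs at most $V(S)$. By Lemma~\ref{lem:weak}, it is a minimizer and \eqref{eq:main} holds.
\end{proof}

\section{Concrete Counterexamples}

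The proof above is complete, and it used the convexity of $S$ only to average tests. In this section we show that this hypothesis cannot be dropped. The faulty step in~\cite{KF} lies in the last of the three lemmas leading to their theorem, which passes from two functions to one. Its proof treats $\sup_x[\phi(x)-\ell_S(x,y)]$ as a joint maximum over $x$ and $s$, whereas $-\ell_S(x,y)$ is a \emph{minimum} over $s$.

\subsection{A Lower Bound on the Dual}

Let $K$ be the set of finite nonnegative linear combinations of members of $U(X,S)$, let $\overline K$ be its uniform closure, and put
\[
W(X,S)=\{w\in\overline K:\ w(x)-w(y)\le\ell_S(x,y)\text{ for all }x,y\in X\}.
\]
The inequality defining $\succeq_{X,S}$ extends from $U(X,S)$ to $\overline K$. So the proof of Lemma~\ref{lem:weak} shows that
\begin{equation}\label{eq:W}
\int w\,d\mu\le\int\ell_S\,d\gamma\qquad\text{for all }w\in W(X,S)\text{ and all feasible }\gamma.
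\end{equation}
To exhibit a gap, it suffices to find $w\in W(X,S)$ with $\int w\,d\mu>V(S)$.

\subsection{Four items, deterministic allocations}\label{sec:four}

Let $X=[0,4]^4$ and $S=\{0,1\}^4$, so that $\ell_S(x,y)=\sum_j(x_j-y_j)^+$. Put
\[
z=(2,2,2,2),\qquad a=(1,1,1,0),\qquad b=(1,1,-1,-2),
\]
and let $\mu=\delta_{z+a}+\delta_{z-a}-\delta_{z+b}-\delta_{z-b}$.

We first bound the primal. Let $u\in U(X,S)$ have subgradients $s\in S$ at $z+a$ and $t\in S$ at $z-a$, and set $d=s-t\in\{-1,0,1\}^4$. For either choice of signs,
\[
u(z+a)-u(z\pm b)\le s\cdot(a\mp b),\qquad u(z-a)-u(z\mp b)\le-t\cdot(a\mp b).
\]
Adding these gives $\int u\,d\mu\le d\cdot a-|d\cdot b|$. Either $d\cdot a\le2$, or $d=(1,1,1,d_4)$, in which case $d\cdot a=3$ and $|d\cdot b|=|1-2d_4|\ge1$. Hence $V(S)\le2$.

Now consider the bundles
\[
s_1=(1,1,0,1),\qquad s_2=(0,1,1,0),\qquad s_3=(1,0,1,0),
\]
and the mechanisms $u_i(x)=\max\{0,s_i\cdot(x-z)\}$. Each bundle has $s_i\cdot a=2$ and $s_i\cdot b=0$, so $\int u_i\,d\mu=2$ and $V(S)=2$. Let $w=\frac12(u_1+u_2+u_3)$. No item lies in more than two of the bundles, so, with positive parts taken coordinatewise,
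\[
w(x)-w(y)\le\tfrac12(s_1+s_2+s_3)\cdot(x-y)^+\le\ell_S(x,y).
\]
Thus $w\in W(X,S)$. By \eqref{eq:W}, every feasible matching costs at least $\int w\,d\mu=3$, and \eqref{eq:main} fails.

\subsection{Deterministic allocations plus small lotteries}\label{sec:small}

The failure is not confined to atomic objectives. Let $X=[0,M]^n$, $D=\{0,1\}^n$ and $Q=[0,1]^n$. Take any $\mu$ with $V(D)<V(Q)$, such as the objective of a prior for which lotteries raise revenue (see~\cite{DDT} for examples). Let $S=D\cup\epsilon Q$ with $0<\epsilon<1$.

We have $\ell_S=\ell_Q$, and $\epsilon u\in U(X,S)$ whenever $u\in U(X,Q)$. So $U(X,Q)\subset W(X,S)$, and every feasible matching costs at least $V(Q)$. On the other hand, take a menu with allocations in $S$ and replace each allocation in $\epsilon Q$ by $0$ at the same price. This changes the surplus by at most $\epsilon nM$ at every type, so
\[
V(S)\le V(D)+\epsilon nM\,|\mu|(X).
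\]
For small $\epsilon$ the right side is less than $V(Q)$, and again \eqref{eq:main} fails.

\section{Discussion}

For convex $S$, strong duality comes down to two observations: any one test can be answered by pricing a finite menu, and tests can be averaged. We close by describing what remains true when they cannot be averaged, and what our argument leaves open.

\subsection{The Dual Without Convexity}

Let $S$ be any nonempty compact set. Since $\ell_S=\ell_{\conv(S)}$ and $U(X,S)\subset U(X,\conv(S))$, the optimal matching for $\conv(S)$ is feasible for $S$ and costs $V(\conv(S))$. So \eqref{eq:main} holds, with attainment, whenever $V(S)=V(\conv(S))$, that is, whenever randomization does not help. In general, the bound \eqref{eq:W} accounts for the entire gap.

\begin{proposition}\label{prop:general}
Let $X$ and $\mu$ be as in Theorem~\ref{thm:main}, and let $S$ be nonempty and compact. The infimum of the costs of feasible matchings equals $\sup_{w\in W(X,S)}\int w\,d\mu$.
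\end{proposition}

\begin{proof}
One inequality is \eqref{eq:W}. For the other, let $r$ be less than the infimum. For $w\in K$ define
\[
G_w(\gamma)=\int w\,d\mu+\int\big(\ell_S(x,y)-w(x)+w(y)\big)\,d\gamma .
\]
A matching with $G_w(\gamma)\le r$ for all $w\in K$ would be feasible (scale $w$) and would cost at most $r$ (take $w=0$). So there is none. For each integer $m\ge1$, the matchings of mass at most $m$ form a weak-$*$ compact convex set, on which the $G_w$ form a convex family of continuous affine functions. By Lemma~\ref{lem:minimax}, some $w_m\in K$ has $G_{w_m}>r$ on this whole set. That is,
\[
\int w_m\,d\mu>r+m\epsilon_m,\qquad\text{where}\quad
\epsilon_m=\max_{x,y}\big(w_m(x)-w_m(y)-\ell_S(x,y)\big)\ge0 .
\]
With $R=\max_{s\in S}|s|$, we have $|w_m(x)-w_m(y)|\le R|x-y|+\epsilon_m$. Hence $\int w_m\,d\mu\le\mu_+(X)(R\,\diam(X)+\epsilon_m)$, which forces $\epsilon_m\to0$. Since each $w_m$ is uniformly continuous, the sequence is therefore equicontinuous. As $U(X,S)$ is closed under adding constants, we may assume that all $w_m$ vanish at a fixed point. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly, and its limit $w$ lies in $W(X,S)$ and has $\int w\,d\mu\ge r$.
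\end{proof}

\subsection{Limitations}

Our proof obtains the map $T$ by compactness, so it does not say how to construct a certificate for a particular prior. Like the theorem of~\cite{KF}, it assumes a bounded type space. For non-convex $S$, Proposition~\ref{prop:general} determines the value of the dual, but we do not claim that this value is attained. Nor have we classified the non-convex sets $S$ for which \eqref{eq:main} holds for every $\mu$.

\begin{thebibliography}{99}

\bibitem{BP} J. Backhoff-Veraguas and G. Pammer. Applications of weak transport theory. \emph{Bernoulli} 28, 2022. arXiv:2003.05338.

\bibitem{BPRS} M. Beiglb\"ock, G. Pammer, L. Riess and S. Schrott. The fundamental theorem of weak optimal transport. arXiv:2501.16316, 2025.

\bibitem{Bre} H. Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{DDT} C. Daskalakis, A. Deckelbaum and C. Tzamos. Strong duality for a multiple-good monopolist. \emph{Econometrica} 85(3):735--767, 2017.

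\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39:42--47, 1953.

\bibitem{GJ} N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proceedings of the London Mathematical Society} 120, 2020. arXiv:1808.02681.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis} 273, 2017.

\bibitem{GOZ} N. Gretsky, J. Ostroy and W. Zame. Subdifferentiability and the duality gap. \emph{Positivity} 6, 2002.

\bibitem{KF} I. A. Kash and R. M. Frongillo. Optimal auctions with restricted allocations. arXiv:1606.01610, version of June 2016.

\bibitem{KM} A. Kleiner and A. Manelli. Strong duality in monopoly pricing. \emph{Econometrica} 87(4):1391--1396, 2019.

\bibitem{KSTZ} A. Kolesnikov, F. Sandomirskiy, A. Tsyvinski and A. Zimin. Beckmann's approach to multi-item multi-bidder auctions. Preprint, 2022.

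\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1):58--73, 1981.

\bibitem{Roc} J.-C. Rochet. The taxation principle and multi-time Hamilton--Jacobi equations. \emph{Journal of Mathematical Economics} 14, 1985.

\bibitem{Zho} W. Zhong. Bundling complements. arXiv:2607.07982, 2026.

\end{thebibliography}
\end{document}
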